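# PSEUDOCONVEX $C^{1,1}$ EXTENSIONS OF NONDEGENERATE JETS AND A FINITENESS PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Values and gradients are prescribed on a bounded subset of $\mathbb R^n$, the gradients being bounded and bounded away from zero. We characterize the data which come from a pseudoconvex function on $\mathbb R^n$ with Lipschitz gradient. It is enough to test subsets of $n+1$ points, and $n$ points are not enough. The loss in the Lipschitz constant is polynomial in $n$ and a condition number of the data. The same test applies to data with one nondegenerate minimizer. For $n\ge2$, no fixed number of points gives a loss independent of the condition number.

*Mathematics Subject Classification:* 26B25, 90C26, 41A29, 52A35.

*Key words:* pseudoconvex function, quasiconvex function, solution set, Whitney extension, finiteness principle.

## 1. Introduction

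Let $F:\mathbb R^n\to\mathbb R$ be differentiable, let $S\subset\mathbb R^n$ be convex, and consider the program

$$\text{(P)}\qquad \min F(x)\quad\text{subject to}\quad x\in S .$$

Mangasarian [13] showed that the gradient of a convex objective is constant on the solution set. Jeyakumar and Yang [12] characterized the solution set for pseudolinear objectives, and Ivanov [10] did so for pseudoconvex and quasiconvex quadratic ones. Ivanov [11] later proved that the gradient of a $C^1$ quasiconvex objective either vanishes on the whole solution set, or is nonzero there with a constant direction.

These results are relations between the values and gradients of $F$ at two points. Our purpose is to find a complete list of relations: conditions under which prescribed values $f(x)$ and gradients $G(x)$ come from a pseudoconvex function with Lipschitz gradient.

Without convexity, the theorem of Whitney [16] and Glaeser [9] gives two-point conditions. For convex functions with $M$-Lipschitz gradient the answer is

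$$f(y)\ge f(x)+\langle G(x),y-x\rangle+\frac1{2M}|G(y)-G(x)|^2;$$

see Taylor, Hendrickx and Glineur [15], Azagra and Mudarra [4], and [3]. This inequality is a stable form of Mangasarian's theorem. Finiteness principles, which reduce an extension problem to subsets of bounded cardinality, are known for smooth functions [8] and for strongly convex ones [7]. Quasiconvex extensions in the continuous and Lipschitz classes are studied in [6]. We know of no earlier characterization or finiteness principle for quasiconvex or pseudoconvex functions with Lipschitz gradient.

In Section 3 we derive necessary conditions. One of them is a stable form of the fact that $1/|\nabla F|$ is affine on the solution set of (P) when the gradient does not vanish there. In Section 4 we prove that the conditions are sufficient for data on a bounded set with $|G|$ bounded and bounded away from zero.

In Section 5 we deduce that it suffices to test subsets of $n+1$ points, at the cost of a factor polynomial in $n$ and a condition number. The number $n+1$ is optimal. We also treat data with a minimizer $\bar x$ satisfying $|G(x)|\ge\mu|x-\bar x|$. In Section 6 we show that for $n\ge 2$ the condition number cannot be removed, however many points are tested.

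## 2. Preliminaries

A function $F$ is *quasiconvex* if its sublevel sets are convex. If it is also differentiable, then [1]

$$F(z)\le F(x)\quad\text{implies}\quad\langle\nabla F(x),z-x\rangle\le0. \tag{1}$$

A differentiable function is *pseudoconvex* if $F(z)<F(x)$ implies $\langle\nabla F(x),z-x\rangle<0$. Pseudoconvex functions are quasiconvex.

A *jet* on a nonempty set $E\subset\mathbb R^n$ is a pair of maps $f:E\to\mathbb R$ and $G:E\to\mathbb R^n$. An *$M$-extension* of it is a function $F:\mathbb R^n\to\mathbb R$ with $M$-Lipschitz gradient such that $F=f$ and $\nabla F=G$ on $E$. Such a function satisfies

$$|F(z)-F(y)-\langle\nabla F(y),z-y\rangle|\le \tfrac M2|z-y|^2. \tag{2}$$

When $G$ does not vanish, put $p_x=G(x)/|G(x)|$ and $v_x=1/|G(x)|$. With an ordered pair $x,y\in E$ we associate

$$t=f(y)-f(x),\qquad h=\langle p_x,y-x\rangle,\qquad \Delta=t^2+|v_yt-h| .$$

Two solutions of (P) have $t=h=0$. Thus $\Delta$ measures how far $x$ and $y$ are from solving the same program.

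Let $K\ge2$. We call the jet *$K$-admissible* if the following conditions hold for every $x\in E$.

**(A0)** For all $y\in E$, we have $|y-x|\le K$, $|t|\le K$ and $1/K\le v_y\le K$.

**(A1)** For all $y\in E$, we have $h\le v_yt+Kt^2-|p_y-p_x|^2/K$. Moreover, $h\le t/K$ when $t<0$.

**(A2)** For every $\tau\in(0,1]$ there is $a\perp p_x$ with $|a|\le K$ such that
$$|v_y-v_x-\langle a,y-x\rangle|\le K(\tau+\Delta/\tau)\quad\text{for all } y\in E .$$

We write $r_+=\max\{r,0\}$. The letter $c$ denotes positive absolute constants, and $C$ denotes numbers of the form $(nK)^c$. Both may change from line to line.

All our pseudoconvex functions will be defined implicitly.

**Lemma 2.1.** *Let $J$ be an open interval. Let $g\in C^1(\mathbb R^n\times J)$ be convex in the first variable $z$, with $\partial_sg<0$ in the second variable $s$. Suppose that $g(z,F(z))=0$ for all $z$ in an open set. Then on this set $F$ is $C^1$, $\nabla F=-\nabla_zg/\partial_sg$, and $F(z')<F(z)$ implies $\langle\nabla F(z),z'-z\rangle<0$.*

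Proof. The first two claims follow from the implicit function theorem. If $F(z')<s=F(z)$, then $g(z',s)<0=g(z,s)$. Convexity gives $\langle\nabla_zg(z,s),z'-z\rangle<0$. □

## 3. The gradient of a quasiconvex function on and near a solution set

**Theorem 3.1.** *Let $F:\mathbb R^n\to\mathbb R$ be quasiconvex with $K$-Lipschitz gradient. Suppose that $\operatorname{diam}E\le K$ and $1/K\le|\nabla F|\le K$ on $E$. Then the jet of $F$ on $E$ is $K^c$-admissible.*

Proof. In this proof all constants $C,C_1,C_2,C_3$ are fixed powers of $K$. Condition (A0) follows from (2).

Let $x,y\in E$ and $\gamma=|G(y)|$. If $t>\gamma^2/(2K)$, then (A1) holds with a constant $C$, because $h\le K$. Otherwise put $\sigma=\sqrt{\gamma^2-2Kt}$. By (2), $F\le F(x)$ on the closed ball with center $y-G(y)/K$ and radius $\sigma/K$. Hence (1) gives

$$h\le\frac{\gamma\langle p_x,p_y\rangle-\sigma}K=\frac{2t}{\gamma+\sigma}-\frac{\gamma}{2K}|p_y-p_x|^2 .$$

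We have $\gamma+\sigma\le C$ and
$$\frac{2t}{\gamma+\sigma}-\frac t\gamma=\frac{2Kt^2}{\gamma(\gamma+\sigma)^2}\le Ct^2.$$
This proves (A1). In particular, $|p_y-p_x|^2\le C\Delta$.

To prove (A2), assume that $x=0$ and $F(0)=0$, and write $p=p_x$. Let $\pi$ be the orthogonal projection onto $p^\perp$, and let $\Omega=\{\xi\in p^\perp:|\xi|<K+2\}$. We may suppose that $\tau\le1/C$ for a sufficiently large $C$, since otherwise $a=0$ works.

*Step 1. If $0\le s\le1/(4K^3)$, $\xi\in\Omega$ and $F(\xi+rp)\le s$, then $r\le C_1s$.*

At $x'=2Ksp$ we have $F(x')\ge s$ by (2). Also $|\nabla F(x')-\nabla F(0)|\le2K^2s$. Therefore $\langle\nabla F(x'),p\rangle\ge1/(2K)$ and $|\pi\nabla F(x')|\le2K^2s$. Applying (1) at $x'$ gives $r\le2Ks+4K^3(K+2)s$.

*Step 2. If $\xi\in\Omega$ and $F(\xi+r^\pm p)\le\pm\tau$, then $r^++r^-\le C_2\tau^2$.*

Suppose that $r^++r^->0$. Since $r^-\le0$ and $r^+\le C_1\tau$, we have $|r^+-r^-|\le2C_1\tau$. By (2), the value of $F$ at the midpoint of the two points is at most $KC_1^2\tau^2/2$. Now apply Step 1 to the midpoint.

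*Step 3. There is $C_3$ with the following property. If $y\in E$, $\rho:=\tau^2+\Delta\le C_3^{-2}$, $\zeta\perp p$, $|\zeta|\le\tau$ and $s=\pm\tau$, then the point*
$$z=y+\zeta+\big((s-t)v_y-C_3\rho\big)p$$
*satisfies $F(z)\le s$ and $\langle p,z\rangle\ge sv_y-(C_3+1)\rho$.*

The second inequality follows from the definition of $\Delta$. With constants independent of $C_3$, we have
$$\langle G(y),\zeta\rangle\le C\rho,\qquad 1-\langle p_y,p\rangle\le C\rho,\qquad |z-y|^2\le C\rho .$$
For large $C_3$ this gives $\langle p_y,p\rangle\ge1/2$. Then (2) yields $F(z)\le s+C\rho-C_3\rho/(2K)\le s$.

*Step 4.* The functions $R^\pm(\xi)=\sup\{r:F(\xi+rp)\le\pm\tau\}$ are concave on $\Omega$, with values in $[-\infty,\infty)$. They are finite near $0$, by Step 3 with $y=x$. By Step 2 and the separation theorem [14, Theorem 31.1], there is an affine function $A(\xi)=\alpha+\tau\langle a,\xi\rangle$, with $a\perp p$, such that
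$$R^+\le A\le C_2\tau^2-R^-\quad\text{on }\Omega .$$
For $y$ and $\zeta$ as in Step 3 it follows that
$$|A(\pi y+\zeta)-\tau v_y|\le C\rho .$$
Taking $y=x$, we get $|\alpha-\tau v_x|\le C\tau^2$ and $|a|\le C$. Taking $\zeta=0$, we then get
$$|v_y-v_x-\langle a,y\rangle|\le C\rho/\tau .$$
When $\rho>C_3^{-2}$ this inequality also holds, because its left side is at most $C$. This proves (A2). □

**Corollary 3.1.** *Let $F:\mathbb R^n\to\mathbb R$ be quasiconvex with Lipschitz gradient. Let $\bar x$ solve (P), with $\nabla F(\bar x)\ne0$. Then there is $a\in\mathbb R^n$ such that*
$$\nabla F(z)=\frac{\nabla F(\bar x)}{1+\langle a,z-\bar x\rangle}\quad\text{for every solution } z \text{ of (P)}.$$

Proof. By the result of [11] stated in Section 1, the gradient is nonzero and has constant direction on the solution set. Apply Theorem 3.1 to a finite set of solutions. Here $\Delta=0$, so letting $\tau\to0$ in (A2) shows that $v$ agrees with an affine function on this set. Apply this to an affine basis of the solution set together with one arbitrary solution. □

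## 4. Characterization of the jets of pseudoconvex functions

The difficulty in using (A2) is that $a$ depends on the scale $\tau$, and errors from different scales may add up. The next lemma makes them summable. The exchange step in its proof is the one used for barycentric spanners [2].

**Lemma 4.1.** *Let $b_1,\dots,b_N\in\mathbb R^m$ and $B_i=\operatorname{conv}\{0,\pm b_1,\dots,\pm b_i\}$. There are $q_i\in b_i+2mB_{i-1}$ such that*
$$\sum_{i\le j}|\langle\varphi,q_i\rangle|\le3m^3\max_{i\le j}|\langle\varphi,b_i\rangle|\quad\text{for all }\varphi\in\mathbb R^m,\ j\le N .$$

Proof. Denote the maximum on the right by $\|\varphi\|_j$, and put $\|\varphi\|_0=0$. We have to solve a system of convex inequalities for $(q_i)$ in a compact convex set. By [14, Theorem 21.3], it suffices to solve each finite nonnegative combination of them. By homogeneity, such a combination is the sum of the inequalities for finitely many pairs $(\varphi_\alpha,j_\alpha)$. Put

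$$D_i=\sum_{j_\alpha\ge i}[-\varphi_\alpha,\varphi_\alpha],\qquad \delta_i=\sum_{j_\alpha=i}\|\varphi_\alpha\|_i,\qquad d_i=\max_{\varphi\in D_i}\big(\langle\varphi,b_i\rangle-2m\|\varphi\|_{i-1}\big).$$

The sum of the left sides is $\sum_i\max_{\varphi\in D_i}\langle\varphi,q_i\rangle$. By the minimax theorem, its minimum over $(q_i)$ is $\sum d_i$. So we must show that $\sum d_i\le3m^3\sum\delta_i$.

For a compact set $D$, let $\mu_r(i,D)$ be the largest absolute value of an $r\times r$ determinant $\det(\langle\varphi_k,b_{i_l}\rangle)$ with $\varphi_k\in D$ and $i_l\le i$. Put $\mu_0=1$, and $\mu_r(0,D)=0$ for $r\ge1$. Note that $\mu_r=0$ for $r>m$. Define

$$H(i,D;\rho)=\max_r\mu_r(i,D)\rho^{-r},\qquad \Psi(i,D)=\int_0^\infty\log H(i,D;\rho)\,d\rho .$$

As a function of $\log(1/\rho)$, $\log H$ is convex and piecewise affine, with integer slopes in $[0,m]$. It vanishes for large $\rho$. Hence there are $\sigma_1\ge\dots\ge\sigma_m\ge0$ such that

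$$H=\prod_l\max\{1,\sigma_l/\rho\},\qquad \Psi=\sum_l\sigma_l,\qquad \mu_r\le\sigma_1\cdots\sigma_r . \tag{3}$$

The last inequality follows by letting $\rho\downarrow\sigma_r$ in $\mu_r\le\rho^rH$.

We first claim that

$$\Psi(i,D_i)\ge\Psi(i-1,D_i)+\tfrac12d_i\log2 . \tag{4}$$

Let $0<\rho\le d_i/2$, and take a matrix attaining $H(i-1,D_i;\rho)$, possibly the empty one. It is invertible, so we can solve
$$\sum_ly_l\langle\varphi_k,b_{i_l}\rangle=\langle\varphi_k,b_i\rangle\qquad(k\le r).$$
If some $|y_l|\ge2$, replacing $b_{i_l}$ by $b_i$ at least doubles the absolute value of the determinant. Otherwise, border the matrix using $b_i$ and a vector $\varphi$ attaining $d_i$. This multiplies the determinant by
$$\langle\varphi,b_i\rangle-\sum_ly_l\langle\varphi,b_{i_l}\rangle\ge d_i\ge2\rho .$$
In both cases $H(i,D_i;\rho)\ge2H(i-1,D_i;\rho)$. Since $H$ is nondecreasing in $i$ for every $\rho$, (4) follows.

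Next we claim that

$$\Psi(i,D_i)\le\Psi(i,D_{i+1})+m^3\delta_i . \tag{5}$$

Let $\sigma_l$ be the numbers in (3) for $(i,D_{i+1})$. Every element of $D_i$ is a sum $\varphi'+\varphi''$ with $\varphi'\in D_{i+1}$ and $\|\varphi''\|_i\le\delta_i$. Expand a determinant by multilinearity, and then expand each term along its $s$ rows of type $\varphi''$. This gives
$$\mu_r(i,D_i)\le\sum_{s=0}^r\binom rs(m\delta_i)^s\sigma_1\cdots\sigma_{r-s}\le\prod_{l\le r}(\sigma_l+m^2\delta_i).$$
Thus $H(i,D_i;\rho)\le\prod_l\max\{1,(\sigma_l+m^2\delta_i)/\rho\}$, which implies (5).

Finally, $\Psi(0,D_1)=\Psi(N,D_{N+1})=0$, since $D_{N+1}=\{0\}$. Summing (4) and (5) over $i$, and using $2/\log2<3$, completes the proof. □

**Lemma 4.2.** *Consider a family of points $Z_\alpha=(u_\alpha,z_\alpha)\in[-K,K]\times\mathbb R^n$ and numbers $W_\alpha\ge0$. Suppose that for every $\tau\in(0,1]$ there is $a\in\mathbb R^n$ with $|a|\le K$ and*
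$$|u_\alpha-\langle a,z_\alpha\rangle|\le K(\tau+W_\alpha/\tau)\quad\text{for all }\alpha .$$
*Then there is a convex function $w:\mathbb R\times\mathbb R^n\to[0,\infty)$ such that:*

- *$w(0)=0$, and $w(Z_\alpha)\le W_\alpha/2$ for all $\alpha$;*
- *$w(u,z)$ is $1$-Lipschitz in $z$;*
- *$w(u,z)-u^2/C$ is convex in $u$ for each $z$.*

Proof. Put $m=n+1$, $\lambda=4m$ and $\tau_k=\lambda^{-k}$ for $k\ge0$. Let $a_k$ correspond to $\tau_k$, and set $b_k=(\tau_k/K)(1,-a_k)$. Then $|\langle b_k,Z_\alpha\rangle|\le\tau_k^2+W_\alpha$.

Apply Lemma 4.1 to $b_N,b_{N-1},\dots,b_0$, in this order. The vector replacing $b_k$ has norm at most $3\tau_k$ and first coordinate at least $\tau_k/(2K)$. Divide by $3m^3$ and let $N\to\infty$ along a diagonal subsequence. We obtain vectors $q_k$ with $|q_k|\le\tau_k$, with first coordinate at least $\tau_k/C$, and with

$$\sum_{k\ge j}|\langle q_k,Z_\alpha\rangle|\le\tau_j^2+W_\alpha\quad\text{for all } j,\alpha . \tag{6}$$

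Define seminorms $N_k$ and a function $\psi$ by
$$N_k(Z)^2=\sum_{i\ge0}\lambda^{-6|i-k|}\langle q_i,Z\rangle^2,\qquad \psi(r)=\sqrt{1+(r-4)_+^2}-1 .$$
For $Z=(u,z)$ put
$$w_0(Z)=\sum_{k\ge0}\tau_k^2\,\psi\big(N_k(Z)/\tau_k^2\big)+\big(u^2/K^2+N_0(Z)-5\big)_+ .$$
The function $\psi$ is convex, nondecreasing and $1$-Lipschitz, and $\sum_kN_k(Z)\le c|Z|$. Hence $w_0$ is finite, nonnegative, convex and $c$-Lipschitz in $z$. Also $w_0(0)=0$.

Fix $\alpha$ and let $\varepsilon_i=(|\langle q_i,Z_\alpha\rangle|-2\tau_i^2)_+$. By (6), $\varepsilon_i=0$ whenever $\tau_i^2\ge W_\alpha$. Using (6) for the first $j$ with $\tau_j^2<W_\alpha$, if there is one, we get $\sum\varepsilon_i\le2W_\alpha$. Since
$$N_k(Z_\alpha)\le4\tau_k^2+\sum_i\lambda^{-3|i-k|}\varepsilon_i,$$
we have $\sum_k(N_k(Z_\alpha)-4\tau_k^2)_+\le4W_\alpha$. Now $\psi(r)\le(r-4)_+$ and $|u_\alpha|\le K$ give $w_0(Z_\alpha)\le8W_\alpha$.

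It remains to prove strong convexity in $u$. Fix $z$, and at a given $u$ put $r_k=N_k(u,z)/\tau_k^2$. Then $r_{k+1}\le\lambda^5r_k$. There are three cases.

If $r_0>5$, the last term of $w_0$ is locally $u^2/K^2$ plus a convex function.

If $r_0\le5$ but some $r_k>5$, take the first such $k$, so that $r_k\le5\lambda^5$. Denote derivatives of $N_k$ in $u$ by primes. We have $N_k''\ge0$ and
$$(N_k')^2+N_kN_k''=N_k(1,0)^2\ge\tau_k^2/C .$$
Both $\psi''(r)$ and $\psi'(r)/r$ are at least $r^{-3}$ for $r\ge5$. Hence, near $u$, the second derivative of the $k$th term of the series satisfies
$$\tau_k^{-2}\Big(\psi''(r_k)(N_k')^2+\frac{\psi'(r_k)}{r_k}N_kN_k''\Big)\ge\frac1C .$$

If all $r_k\le5$, then $|\langle q_k,(u,z)\rangle|\le5\tau_k^2$ for all $k$. This happens for at most one $u$, by the lower bound on the first coordinates of the $q_k$.

Thus $w_0(u,z)-u^2/C$ is locally convex in $u$ outside at most one point. Since $w_0$ is convex, the slope cannot jump down at that point, so this function is convex on $\mathbb R$. Dividing $w_0$ by a large absolute constant gives $w$. □

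For a jet with nonvanishing $G$ and a number $\Lambda>0$, put
$$P_y(z,s)=\langle p_y,z-y\rangle-v_y(s-f(y))+\Lambda\big(|z-y|^2+(s-f(y))^2\big).$$
Let $\mathcal G(E,K,\Lambda)$ be the class of functions $g:\mathbb R^n\times\mathbb R\to\mathbb R$ such that

1. $g$ is convex and $2$-Lipschitz in $z$;
2. $g+s/(2K)$ is nonincreasing in $s$, and $g+\Lambda s^2$ is convex in $s$;
3. $g\le P_y$ for every $y\in E$.

The next lemma adapts known arguments on the regularity of separately convex envelopes [5] and on convex envelopes of paraboloids [3].

**Lemma 4.3.** *If $\mathcal G(E,K,\Lambda)$ is nonempty, it has a largest element $g$, and $\nabla g$ is $4\Lambda$-Lipschitz. If some element of the class vanishes at $(x,f(x))$, where $x\in E$, then $g=0$ and $\nabla g=(p_x,-v_x)$ at that point.*

Proof. The pointwise supremum $g$ of the class belongs to the class, and it is continuous. For $\eta\in\mathbb R^{n+1}$ the function
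$$\tfrac12\big(g(\cdot+\eta)+g(\cdot-\eta)\big)-\Lambda|\eta|^2$$
also belongs to the class, so it is at most $g$. Therefore $g-\Lambda|\cdot|^2$ is concave.

Let $Q$ be the Hessian of a mollification of $g$. The matrix $2\Lambda I-Q$ is positive semidefinite. By Properties 1 and 2, its two diagonal blocks have norms at most $2\Lambda$ and $4\Lambda$. Its norm is therefore at most $6\Lambda$, and so $\|Q\|\le4\Lambda$. Passing to the limit proves the first claim.

For the second claim, $g\le P_x$ everywhere, with equality at $(x,f(x))$. □

**Lemma 4.4.** *Suppose that (A0)–(A2) hold for a given $x\in E$. If $\Lambda$ is a sufficiently large fixed power of $nK$, then some element of $\mathcal G(E,K,\Lambda)$ vanishes at $(x,f(x))$.*

Proof. Put $\delta=1/(4K^2)$ and $I=[1/(2K),8K^3]$. For $y\in E$ define $V_y\in I$ and $d_y$ by
$$V_y=\begin{cases}1/(2K),&t<-\delta,\\ v_y+2Kt,&|t|\le\delta,\\ 8K^3,&t>\delta,\end{cases}\qquad\qquad d_y=V_yt-h .$$
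We claim that

$$\Delta+|p_y-p_x|^2+|V_y-v_y|^2\le Cd_y . \tag{7}$$

If $|t|\le\delta$, then (A1) gives $d_y\ge Kt^2+|p_y-p_x|^2/K$. Also $|v_yt-h|\le d_y+2Kt^2$, and (7) follows. If $t<-\delta$, then $d_y\ge|t|/(2K)$ by (A1). If $t>\delta$, then $d_y\ge K$ by (A0). In these last two cases (7) holds because its left side is at most $C$.

For $y\in E$ and $z\in\mathbb R^n$, consider the point $(V_y-v_x,z-x)$ and the number $W=d_y+|z-y|^2$. If $a$ is given by (A2), then (7) and $\sqrt W\le\tau+W/\tau$ yield
$$|V_y-v_x-\langle a,z-x\rangle|\le|V_y-v_y|+K(\tau+\Delta/\tau)+K|z-y|\le C(\tau+W/\tau).$$
Apply Lemma 4.2 to this family, with $C$ in place of $K$. With the resulting function $w$, define
$$\ell(z,s)=\langle p_x,z-x\rangle+\min_{V\in I}\big\{w(V-v_x,z-x)-V(s-f(x))\big\}.$$

Clearly $\ell(x,f(x))=0$. Property 1 holds because $w$ is jointly convex and $1$-Lipschitz in $z$. The monotonicity in Property 2 follows from $V\ge1/(2K)$. The convexity of $\ell+\Lambda s^2$ in $s$ follows because the conjugate of a $(2/C)$-strongly convex function has a $(C/2)$-Lipschitz derivative.

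Finally, the choice $V=V_y$ gives
$$\ell(z,s)\le-\tfrac12d_y+\langle p_x,z-y\rangle-V_y(s-f(y))+\tfrac12|z-y|^2 .$$
By (7),
$$|p_x-p_y|\,|z-y|+|V_y-v_y|\,|s-f(y)|\le\tfrac12d_y+C\big(|z-y|^2+(s-f(y))^2\big).$$
Hence $\ell\le P_y$. □

**Theorem 4.1.** *Every $K$-admissible jet has a pseudoconvex $(nK)^c$-extension $F$ with $|\nabla F|\le4K$.*

Proof. Let $g$ be the largest element of $\mathcal G(E,K,\Lambda)$, with $\Lambda$ as in Lemma 4.4. Since $\partial_sg\le-1/(2K)$, the equation $g(z,F(z))=0$ defines $F$ on all of $\mathbb R^n$. By Lemma 2.1, $F$ is pseudoconvex and $\nabla F=-\nabla_zg/\partial_sg$. In particular, $|\nabla F|\le4K$.

It follows that $z\mapsto\nabla g(z,F(z))$ is $C$-Lipschitz. The numerator in the formula for $\nabla F$ is bounded by $2$, and the denominator is at least $1/(2K)$ in absolute value. So $\nabla F$ is $C$-Lipschitz. By Lemmas 4.3 and 4.4, $F(x)=f(x)$ and $\nabla F(x)=p_x/v_x=G(x)$ on $E$. □

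Theorems 3.1 and 4.1 together give the characterization.

**Corollary 4.1.** *Let $E$ be bounded and $0<\inf_E|G|\le\sup_E|G|<\infty$. The following are equivalent:*

a) *the jet has a pseudoconvex extension with Lipschitz gradient;*

b) *the jet has a quasiconvex extension with Lipschitz gradient;*

c) *the jet is $K$-admissible for some $K$.*

## 5. Characterizations by subsets of $n+1$ points

**Theorem 5.1.** *Let $E$ be bounded and $\gamma=\inf_E|G|>0$. Suppose that, for some $M>0$, the restriction of the jet to every set of at most $n+1$ points has a quasiconvex $M$-extension. Put $\kappa=M\operatorname{diam}E/\gamma$. Then the whole jet has a pseudoconvex $(n(2+\kappa))^cM$-extension.*

Proof. The change $F(z)\mapsto(M/\gamma^2)F(\gamma z/M)$ reduces the claim to $M=\gamma=1$. Then $\operatorname{diam}E=\kappa$ and $1\le|G|\le1+\kappa$. By Theorem 3.1, every restriction to at most $n+1$ points is $K$-admissible, with $K=(2+\kappa)^c$. Conditions (A0) and (A1) involve only two points, so they hold on $E$.

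Fix $x$ and $\tau$. For each $y\in E$, consider the vectors $a\perp p_x$ with $|a|\le K$ which satisfy the inequality in (A2) for this $y$. They form a compact convex set in a space of dimension $n-1$. Any $n$ of these sets intersect. By Helly's theorem they all intersect. Thus the jet is $K$-admissible, and Theorem 4.1 applies. □

**Example 5.1.** The number $n+1$ cannot be lowered. This is clear for $n=1$. For $n\ge2$, take $n+1$ points in the hyperplane $e_n^\perp$, any $n$ of which are affinely independent. Put $f=0$. Let $G=e_n$ at $n$ of the points and $G=e_n/2$ at the last one.

Here $t=h=\Delta=0$ for all pairs. On any $n$ of the points $v$ agrees with an affine function, so Theorem 4.1 gives a pseudoconvex extension with Lipschitz gradient. On the whole set $v$ agrees with no affine function. Hence (A2) fails for every $K$, and there is no quasiconvex extension with Lipschitz gradient.

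In the next theorem the set $E$ may be unbounded and may accumulate at a minimizer.

**Theorem 5.2.** *Let $\bar x\in E$, $G(\bar x)=0$ and $|G(x)|\ge\mu|x-\bar x|$ on $E$, where $0<\mu\le M$. Suppose that the restriction of the jet to every set of at most $n+1$ points has a pseudoconvex $M$-extension. Put $C=(2nM/\mu)^c$. Then the whole jet has a pseudoconvex $CM$-extension $F$ such that $|\nabla F(z)|\ge M|z-\bar x|/C$ on $\mathbb R^n$.*

Proof. Assume that $M=1$, $\bar x=0$ and $f(0)=0$. All constants below are fixed powers of $2n/\mu$. A pseudoconvex extension from $\{0,x\}$ is nonnegative. Hence (2) gives
$$\mu^2|x|^2\le|G(x)|^2\le2f(x)\le|x|^2 .$$

Put $\varphi=\sqrt f$. From now on $p,v,t,h,\Delta$ and $\mathcal G$ refer to the jet $(\varphi,G/(2\varphi))$, to which we assign an arbitrary unit gradient at $0$. Then $1\le v\le C$ on $E$.

Suppose that $\varphi(y)<\varphi(x)$, and put $\rho=\sqrt2\,(\varphi(x)-\varphi(y))$. By (2), an extension of $(f,G)$ from $\{x,y\}$ has value at most $(\varphi(y)+\rho/\sqrt2)^2=f(x)$ at $y+\rho p_x$. So (1) gives

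$$h\le\sqrt2\,t\quad\text{whenever } t<0 . \tag{8}$$

We claim that, for a suitable $K$, conditions (A0)–(A2) hold on the set $\{\varphi\le2\}$ for each $x$ with $1/2\le\varphi(x)\le2$. On $E'=\{1/4\le\varphi\le2\}$ the jet $(f,G)$ is $C$-admissible, as in the proof of Theorem 5.1. Compose its extension from Theorem 4.1 with a fixed increasing function which has bounded first and second derivatives and equals the square root on $[1/32,5]$. Theorem 3.1, applied to this composition, gives the conditions for $y\in E'$. For the remaining $y$ we have $t\le-1/4$. The conditions for them follow from (8) and from $\Delta\ge t^2\ge1/16$, after enlarging $K$.

The hypotheses are invariant under $f\mapsto r^{-2}f(r\,\cdot)$. Let $\Lambda$ be given by Lemma 4.4, and for $r>0$ put
$$\mathcal G_r=\mathcal G(\{\varphi\le2r\},K,\Lambda/r).$$
This class contains $|z|-s-Cr$. Let $g_r$ be its largest element. By scaling and Lemmas 4.3 and 4.4, $\nabla g_r$ is $(4\Lambda/r)$-Lipschitz, and

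$$g_r(x,\varphi(x))=0,\quad\nabla g_r(x,\varphi(x))=(p_x,-v_x)\qquad\text{if } r/2\le\varphi(x)\le2r . \tag{9}$$

Since $g_r(0,0)\le P_0(0,0)=0$, we also have

$$|z|-s-Cr\le g_r(z,s)\le2|z|-s/(2K)\qquad(s\ge0). \tag{10}$$

Moreover $\mathcal G_{2r}\subset\mathcal G_r$, so $g_{2r}\le g_r$.

Fix a smooth nonincreasing function $\theta$ on $[1,2]$, equal to $1$ near $1$ and to $0$ near $2$. For $r=2^j$, $j\in\mathbb Z$, and $r\le s\le2r$, define
$$g(z,s)=\theta(s/r)g_r(z,s)+(1-\theta(s/r))g_{2r}(z,s).$$
This is a $C^1$ function on $\mathbb R^n\times(0,\infty)$, convex and $2$-Lipschitz in $z$. Since $\theta'\le0$ and $g_{2r}\le g_r$, it satisfies $\partial_sg\le-1/(2K)$.

By (10), for $z\ne0$ the equation $g(z,\Phi(z))=0$ has a unique solution, and $|z|/C\le\Phi(z)\le C|z|$. Where $|z|\le Cr$ and $r\le s\le2r$, the functions $g_r$ and $g_{2r}$ are bounded by $Cr$. By the mean value theorem and the Lipschitz bound, their gradients are bounded by $C$ there. Hence near $(z,\Phi(z))$ we have $|\nabla g|\le C$, and $\nabla g$ is $(C/\Phi(z))$-Lipschitz. Lemma 2.1 now gives $|\nabla\Phi|\le4K$, and shows that $\nabla\Phi$ is $(C/\Phi(z))$-Lipschitz near $z$.

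Put $F=\Phi^2$ and $F(0)=0$. The gradient $2\Phi\nabla\Phi$ is locally $C$-Lipschitz off the origin and tends to $0$ at the origin. So $F$ has a $C$-Lipschitz gradient on $\mathbb R^n$. By (9), it extends $(f,G)$. Convexity and (10) give
$$\langle\nabla_zg(z,\Phi(z)),z\rangle\ge-g(0,\Phi(z))\ge\Phi(z)/(2K).$$
Thus $\langle\nabla F(z),z\rangle\ge|z|^2/C$. This proves the lower bound on the gradient and, together with Lemma 2.1, pseudoconvexity. □

## 6. Failure of the finiteness principle without a condition number

It is natural to ask whether testing more points removes $\kappa$ from Theorem 5.1. It does not, even when all the prescribed gradients are unit vectors.

**Theorem 6.1.** *Let $n\ge2$ and $N\ge1$. There is a jet on $N+5$ points of $\mathbb R^n$, with $|G|=1$ and $\operatorname{diam}E\le4^{N+2}$, such that:*

a) *for every $k\ge1$, its restriction to any $k$ points has a pseudoconvex $ck$-extension;*

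b) *the whole jet has no quasiconvex $(N/24)$-extension.*

Proof. It suffices to treat $n=2$, since we can add variables on which the functions do not depend, and restrict extensions to the plane. Write $z=(z_1,z_2)$. Put $\eta=1/N$, $t_j=j\eta$ and $R=3\cdot4^{N+1}$. The jet is as follows.

| point | $f$ | $G$ |
|---|---|---|
| $(0,t_j)$, $0\le j\le N+2$ | $t_j$ | $(0,1)$ |
| $(R,1)$ | $1$ | $(0,1)$ |
| $(2,-2)$ | $0$ | $(1,0)$ |

a) Given $k$ of the points, choose an open interval $I\subset(0,1)$ of length $1/(k+1)$ containing none of their values. Let $J$ be its closed middle third. Fix a smooth convex function $\omega$ with $\omega(r)=r_+$ for $|r|\ge1$. Take a smooth nondecreasing function $\lambda$, equal to $2$ to the left of $J$ and to $R+2$ to the right of $J$. The function
$$g(z,s)=z_2+\omega(z_1-\lambda(s)-z_2)-s$$
is convex in $z$ and satisfies $\partial_sg\le-1$.

By Lemma 2.1, the equation $g(z,F_0(z))=0$ defines a smooth pseudoconvex function $F_0$. It has bounded first and second derivatives, and direct substitution shows that it extends the whole jet. Where $F_0\notin J$, it coincides locally with $z_2+\omega(z_1-\lambda-z_2)$ for a constant $\lambda$. There the bounds on its derivatives are absolute.

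By rescaling a fixed function, choose a smooth nondecreasing $\chi$ which is the identity outside $I$, is constant on $J$, and satisfies $\chi'\le c$ and $|\chi''|\le ck$. For $0<\varepsilon<1$ put
$$F=(1-\varepsilon)\chi(F_0)+\varepsilon F_0 .$$
This is a function of $F_0$ with positive derivative, so it is pseudoconvex. It extends the jet on the $k$ chosen points. Its Hessian is bounded by $ck$ where $F_0\notin J$, and equals $\varepsilon\nabla^2F_0$ where $F_0\in J$. A small $\varepsilon$ gives a).

b) Suppose that $F$ is a quasiconvex $(N/24)$-extension. By (1) and continuity, $F(z_1,t_j)\ge t_j$ for all $z_1$ and $0\le j\le N+2$. We claim that, for $1\le j\le N+1$,

$$F(\rho,t_j-\eta)\le t_j\quad\text{implies}\quad F(\rho/4,t_{j-1}-\eta)\le t_{j-1}. \tag{11}$$

Indeed, $F(\rho,t_j+\eta)\ge t_j+\eta$. So the derivative of $F(\rho,\cdot)$ is at least $1/2$ at some point of $[t_j-\eta,t_j+\eta]$. It is then at least $1/2-6\eta N/24=1/4$ on all of $[t_j-5\eta,t_j+\eta]$. Hence
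$$F(\rho,t_{j-1}-4\eta)\le t_{j-1}.$$
Combine this point and $(0,t_{j-1})$ with weights $1/4$ and $3/4$. Quasiconvexity gives (11).

The premise of (11) holds for $j=N+1$ and $\rho=R$. After $N+1$ applications we obtain $F(3,-\eta)\le0=F(2,-2)$. This contradicts (1), because $\nabla F(2,-2)=(1,0)$. □

**Corollary 6.1.** *Let $n\ge2$ and $k\ge1$. Consider any system of conditions on jets, each involving at most $k$ points, which is satisfied by all pseudoconvex functions on $\mathbb R^n$ with $1$-Lipschitz gradient. There is no $M$ such that every finite jet satisfying the system has a quasiconvex $M$-extension.*

Proof. Divide the jet of Theorem 6.1 by $ck$ and take $N\ge24ckM$. □

**Remark 6.1.** For fixed $n\ge2$, the best factor in Theorem 5.1 therefore grows at least like $\log\kappa$ and at most like a power of $\kappa$. We do not determine its exact order. Nor do we characterize jets with stationary points outside the setting of Theorem 5.2.
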